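# Stable Recovery of Quadratic Functions of Few Coordinate Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $r$ squares of linear forms that depends on $s$ out of $N$ variables can be recovered exactly from about $rs\log(2N/s)$ point evaluations. This note determines the number of evaluations needed when the recovery must also be stable: for every quadratic form, the uniform error on the cube must be at most $K$ times the distance to the model. For fixed $K>3$, the optimal number of nonadaptive evaluations is of order $s^2\log(2N/s)$, whatever the rank $r$. The lower bound applies to arbitrary linear measurements, and for $r=1$ and $4\le K\le s$ its dependence on $K$ is sharp up to a factor $\log K$. The upper bound uses evaluation points with entries in $\{0,1\}$. For some absolute constant $K$, it comes with a recovery algorithm based on semidefinite programming.

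*Key words and phrases:* High-dimensional approximation, active variables, quadratic forms, instance optimality, low-rank and bisparse matrices.

*AMS classification:* 41A46, 41A63, 65D15.

## 1 Introduction

This note returns to the quadratic case of the problem studied in [7]. The target is a function
$$F(x)=x^\top Ax,\qquad x\in[-1,1]^N, \tag{1}$$
which we identify with the matrix $A$ in the space $\mathbb S^N$ of real symmetric matrices. As in [7], errors are measured uniformly on the cube, so we set
$$\|A\|:=\max_{x\in[-1,1]^N}|x^\top Ax|. \tag{2}$$
Let $\Sigma_s$ be the set of quadratic forms with at most $s$ active variables. Let $\Sigma_{r,s}\subseteq\Sigma_s$ consist of those which are sums of at most $r$ squares of linear forms. Given one of these models $\Sigma$, a procedure that computes $\widetilde A$ from samples of $A$ is called *$K$-stable for $\Sigma$* if
$$\|A-\widetilde A\|\le K\operatorname{dist}(A,\Sigma)\qquad\text{for all }A\in\mathbb S^N, \tag{3}$$
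the distance being taken in the norm (2). One procedure must serve all $A$ simultaneously. We write $m_{\rm nonada}(\Sigma,K)$ and $m_{\rm ada}(\Sigma,K)$ for the least numbers of nonadaptive and adaptive point evaluations that permit (3). Throughout, $1\le r\le s\le N$, logarithms are in base 2, and $c,C,c_0,C_0,\dots$ are positive absolute constants.

For linear functions, the uniform norm is the $\ell_1$-norm of the coefficients, and (3) is the usual stability requirement of compressive sensing. This requirement is what raises the sample complexity from $2s$ to the order $s\log(2N/s)$, see [7, Section 2] and [9, Chapter 11].

For $\Sigma_{r,s}$, the sample complexity is given in [7, Section 3] as $rs\log(N/s)$, on the basis of the exact recovery results of [8, 12]. Exact recovery cannot explain the logarithm here either. If any $2s$ columns of $\Phi\in\mathbb R^{2s\times N}$ are independent, then $\Phi A\Phi^\top$ determines $A\in\Sigma_s$, and it is obtained from $s(2s+1)$ evaluations. Stability is requested in [8], but the choice of norms is left open there.

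Two questions therefore remain. Can $rs\log(2N/s)$ samples deliver the guarantee (3) that is available for linear functions? If not, how many are needed? We show that, for every fixed $K>3$,
$$m_{\rm nonada}(\Sigma_{r,s},K)\asymp m_{\rm nonada}(\Sigma_s,K)\asymp s^2\log(2N/s), \tag{4}$$
with constants depending only on $K$. When $s\ge2$, the quantity $m_{\rm ada}(\Sigma_s,K)$ has the same order. Thus low rank saves no more than a constant factor. Moreover, any nonadaptive procedure that uses $O(rs\log(2N/s))$ samples and is $K$-stable for $\Sigma_{r,s}$ has $K\log(2K)\gtrsim s/r$. This does not affect the exact recovery guarantees of [7, 8], but it shows that they cannot be upgraded to (3) with bounded $K$ when $r=o(s)$.

The lower bound is not a matter of counting parameters. The model $\Sigma_{r,s}$ is a union of $\binom Ns$ sets of dimension at most $rs$, which only accounts for $rs+s\log(2N/s)$. The closest earlier results that we know of are the volumetric lower bounds for sparse vectors [6, 9] and the impossibility of dimension reduction under Euclidean stability [4, 5]. In the present setting, these arguments lead to $s\log(2N/s)$ and to $s^2$ separately. The main difficulty is to make the logarithm multiply $s^2$. A quadratic barrier for sparse and low-rank matrices also appears in [15], but it concerns particular convex programs, whereas (4) concerns all recovery maps.

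Section 2 reduces stability to a comparison of norms. Section 3, which is the core of the note, proves the lower bound. Section 4 presents the sampling scheme and the recovery algorithm, and examines large values of $K$.

## 2 Stability Requirement — Reduction to a Comparison of Norms

We write $\|A\|_F$ and $\|A\|_{2\to2}$ for the Frobenius and spectral norms, and $A_S$ for the matrix that equals $A$ on $S\times S$ and vanishes elsewhere. With $u\odot v:=(uv^\top+vu^\top)/2$, we have
$$\|A\|\le N\|A\|_{2\to2},\qquad \|u\odot v\|\le\|u\|_1\|v\|_1. \tag{5}$$
The second inequality is an equality when $u$ and $v$ have disjoint supports.

We also use a norm that is computable by semidefinite programming, namely
$$\|A\|_{\rm sd}:=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ -D\preceq A\preceq D\}.$$
Grothendieck's factorization theorem [16] provides probability vectors $\alpha,\beta$ such that, for all $x,y\in\mathbb R^N$,
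$$|x^\top Ay|\le 2\|A\|_{\infty\to1}\Big(\sum_j\alpha_jx_j^2\Big)^{1/2}\Big(\sum_j\beta_jy_j^2\Big)^{1/2}.$$
Polarization gives $\|A\|_{\infty\to1}\le2\|A\|$. Taking $D$ proportional to $\operatorname{diag}(\alpha+\beta)$, we obtain
$$\|A\|\le\|A\|_{\rm sd}\le4\|A\|. \tag{6}$$
If $-D\preceq A\preceq D$, then $|x^\top Ay|^2\le (x^\top Dx)(y^\top Dy)$. Hence, for diagonal $D$ and for $x,x'\in[-1,1]^N$ differing only on a set $J$,
$$|x^\top Ax-x'^\top Ax'|=|(x-x')^\top A(x+x')|\le4\sqrt{\operatorname{tr}D\,\operatorname{tr}D_J}. \tag{7}$$

A family of $m$ linear measurements, such as point evaluations, is a linear map $T:\mathbb S^N\to\mathbb R^m$. It defines the seminorm
$$\|Z\|_T:=\min\{\|E\|:\ E\in\mathbb S^N,\ TE=TZ\}.$$
The next statement is a variant of the null space characterization of [4, 5].

**Proposition 1.** (a) Let $\Sigma$ be $\Sigma_{r,s}$ or $\Sigma_s$. If $\|Z\|\le\Lambda\|Z\|_T$ for all $Z\in\Sigma-\Sigma$, then $T$ permits $(1+2\Lambda)$-stable recovery for $\Sigma$.

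(b) Let $K\ge1$. If $T$ permits (3) with $\Sigma=\Sigma_{1,s}$, even only for positive semidefinite $A$, then $\|Z\|\le10K\|Z\|_T$ for all $Z\in\Sigma_{1,s}-\Sigma_{1,s}$.

*Proof.* (a) Let $\widetilde A$ minimize $\|A-P\|_T$ over $P\in\Sigma$. This problem depends only on $TA$. It has a solution because $\Sigma$ is closed and $\|\cdot\|\le\Lambda\|\cdot\|_T$ on $\Sigma$. For any $P\in\Sigma$, we have $\|P-\widetilde A\|\le\Lambda\|P-\widetilde A\|_T\le2\Lambda\|A-P\|$, and the claim follows.

(b) Write $Z=P'-P''$ with $P',P''\in\Sigma_{1,s}$, and suppose that $TE=TZ$. By (6), there is a diagonal $D$ with $-D\preceq E\preceq D$ and $\|D\|=\operatorname{tr}D\le4\|E\|$. The matrices $P'+D-E$ and $P''+D$ are positive semidefinite and have the same measurements. They lie within $5\|E\|$ and $4\|E\|$ of the model. By (3), their difference satisfies $\|Z-E\|\le9K\|E\|$, so $\|Z\|\le10K\|E\|$. $\square$

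## 3 Stability Requirement — Necessary Number of Samples

**Theorem 2.** Let $K\ge1$. A procedure that uses $m$ nonadaptive linear measurements and is $K$-stable for $\Sigma_{r,s}$ or for $\Sigma_s$ must satisfy
$$m\ge c\,\frac{s^2\log(2N/s)}{K\log(2K)}. \tag{8}$$
This holds even if (3) is only required of positive semidefinite $A$. For $s\ge2$, the bound (8) also holds for adaptive procedures that satisfy (3) with $\Sigma=\Sigma_s$ for all $A\in\mathbb S^N$.

The proof finds sparse vectors $u,v$ for which $u\odot v$ has the same measurements as a matrix of much smaller norm. Subsection 3.1 balances the measurements, at the price of a few linear constraints on $u$ and $v$. Subsection 3.2 derives a covering estimate for the balanced measurements. Subsection 3.3 selects $v$ and then $u$ by the pigeonhole principle.

The seminorm $\|\cdot\|_T$ depends only on the kernel of $T$. We therefore assume that $TZ=(\langle Y_i,Z\rangle)_{i\in[1:m]}$, where $Y_1,\dots,Y_m\in\mathbb S^N$ are orthonormal for the Frobenius inner product. In the first two subsections, $n\in[1,m]$ is a real parameter and $\gamma:=m/n$.

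### 3.1 Balancing the measurements

The following variational argument is in the spirit of Lewis's change of density [14] and of operator scaling [11].

**Proposition 3.** There exist an invertible $R\in\mathbb R^{m\times m}$, matrices $A_1,\dots,A_m\in\mathbb S^N$, and a subspace $W\subseteq\mathbb R^N$ of codimension at most $n$ with the following properties. Set
$$\mathcal AZ:=(\langle A_i,Z\rangle)_{i\in[1:m]},\qquad \mathcal B:=\{RTE:\ E\in\mathbb S^N,\ \|E\|_{2\to2}\le1\}.$$
Then

(i) $\mathcal A\mathcal A^*\preceq I$ and $\Gamma:=\sum_iA_i^2\preceq\gamma I$;

(ii) $\mathcal A(u\odot v)=RT(u\odot v)$ for all $u,v\in W$;

(iii) $\mathcal AZ\in\|Z\|_{2\to2}\,\mathcal B$ for all $Z\in\mathbb S^N$, and $z-\mathcal A\mathcal A^*z\in m^{-1/2}\|z\|_2\,\mathcal B$ for all $z\in\mathbb R^m$.

*Proof.* For $0\prec M\preceq I$, let $\mathsf G(M):=[\operatorname{tr}(Y_iMY_lM)]_{i,l}$. This is the Gram matrix of the matrices $M^{1/2}Y_iM^{1/2}$. The function
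$$\psi(M):=\log\det\big(\mathsf G(M)+I/m\big)-2\gamma\log\det M$$
tends to $+\infty$ as $M$ becomes singular, so it has a minimizer $M$. Define
$$R:=\big(\mathsf G(M)+I/m\big)^{-1/2},\qquad A_i:=\sum_lR_{i,l}\,M^{1/2}Y_lM^{1/2},\qquad W:=\ker(I-M).$$
Then $\mathcal AZ=RT(M^{1/2}ZM^{1/2})$, which gives (ii) and the first part of (iii).

Next, $\mathcal A\mathcal A^*=R\,\mathsf G(M)R=I-R^2/m\preceq I$. In particular,
$$\operatorname{tr}\Gamma=\sum_i\|A_i\|_F^2\le m. \tag{9}$$
Since $TT^*=I$, we have $z-\mathcal A\mathcal A^*z=RTE$ for $E:=T^*Rz/m$. As $\|R\|_{2\to2}\le\sqrt m$, this matrix satisfies $\|E\|_{2\to2}\le\|E\|_F\le m^{-1/2}\|z\|_2$. This completes (iii).

For $H\in\mathbb S^N$, put $M_t:=M^{1/2}(I+tH)M^{1/2}$. Differentiation gives
$$\frac{d}{dt}\psi(M_t)\Big|_{t=0}=\frac2{\ln2}\operatorname{tr}\big(H(\Gamma-\gamma I)\big).$$
This derivative is nonnegative whenever $0\prec M_t\preceq I$ for small $t>0$. Every $H\preceq0$ qualifies, so $\Gamma\preceq\gamma I$. The orthogonal projector onto $W^\perp$ also qualifies, because $M$ preserves $W^\perp$ and has eigenvalues below 1 there. Hence $\gamma\dim W^\perp\le\operatorname{tr}\Gamma\le m$, that is, $\dim W^\perp\le n$. $\square$

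### 3.2 A covering estimate

We rely on the following result of Bandeira, Boedihardjo, and van Handel [1, Theorem 2.7 and Lemma 2.5]. Let $X=\sum_ig_iX_i$, where $X_i\in\mathbb S^d$ and the $g_i$ are independent standard Gaussian variables. If $\sum_iX_i^2\preceq\gamma I$ and $\sum_i\langle X_i,Z\rangle^2\le\|Z\|_F^2$ for all $Z$, then
$$\Big(\frac1d\,\mathbb E\operatorname{tr}X^{2p}\Big)^{1/(2p)}\le2\gamma^{1/2}+2p^{3/4}\gamma^{1/4}\qquad\text{for all integers }p\ge1. \tag{10}$$
Applying the results of [1] after discarding a few directions is an idea that also appears in [2]. We need a consequence of (10) in which $N$ plays no role.

**Proposition 4.** Let $G:=\sum_ig_iA_i$, with $A_i$ as in Proposition 3. For every $\lambda\ge C\sqrt\gamma$, there is a decomposition $G=G'+G''$ into random symmetric matrices such that
$$\|G'\|_{2\to2}\le3\lambda\qquad\text{and}\qquad\mathbb E\|G''\|_F^2\le Cm/\lambda^2.$$

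*Proof.* Let $P$ be the spectral projector of $\Gamma$ for the eigenvalues at least 1. By (9), its rank is at most $m$. With $Q:=I-P$ and $H:=GQ$, we have
$$G=PGP+(I-Q/2)H+H^\top(I-Q/2). \tag{11}$$
We truncate the eigenvalues of $PGP$ to $[-\lambda,\lambda]$ and the singular values of $H$ to $[0,\lambda]$. Substituting the truncated matrices into (11) defines $G'$, and $\|G'\|_{2\to2}\le3\lambda$. It suffices to show that each truncation error has expected squared Frobenius norm $O(m/\lambda^2)$.

Apply (10) to $PGP$, acting on the range of $P$, with $p:=2+\lceil\log\gamma\rceil$. The right-hand side of (10) is then at most $C_0\sqrt\gamma$. For real $\mu$, we have $(|\mu|-\lambda)_+^2\le\mu^{2p}/\lambda^{2p-2}$. Thus, for $\lambda\ge2C_0\sqrt\gamma$, the first expected squared error is at most
$$\frac{m(C_0^2\gamma)^p}{\lambda^{2p-2}}\le\frac{C_0^4\,m\gamma^2}{\lambda^2}\,4^{-(p-2)}\le\frac{C_0^4\,m}{\lambda^2}.$$

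For the second error, write $H=\sum_ig_iH_i$ with $H_i:=A_iQ$. Then $\mathbb EHH^\top\preceq\gamma I$ and
$$\mathbb E\|HH^\top-\mathbb EHH^\top\|_F^2\le2\sum_{i,l}\|H_iH_l^\top\|_F^2=2\operatorname{tr}\big((Q\Gamma Q)^2\big)\le2m.$$
Let $\sigma_j$ be the singular values of $H$. Looking at diagonal entries in an eigenbasis of $HH^\top$, we see that
$$\sum_j(\sigma_j^2-\gamma)_+^2\le\|HH^\top-\mathbb EHH^\top\|_F^2.$$
For $\lambda\ge\sqrt\gamma$, we have $(\sigma_j-\lambda)_+\le(\sigma_j^2-\gamma)_+/(2\lambda)$. The second expected squared error is therefore at most $m/(2\lambda^2)$. $\square$

**Proposition 5.** The Euclidean unit ball $B_2\subseteq\mathbb R^m$ is covered by at most $e^{C_2n}$ translates of $C_2\frac{\sqrt m}{n}\mathcal B$.

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^m$, so that $G=\mathcal A^*g$. We write
$$g=(g-\mathcal A\mathcal A^*g)+\mathcal AG'+\mathcal AG''.$$
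Use Proposition 4 with $\lambda=Ct\sqrt\gamma$, and apply Markov's inequality to $\|g\|_2^2$ and $\|G''\|_F^2$. By (i) and (iii), there is $C_1\ge1$ such that, for every $t\ge1$, the symmetric convex body
$$\mathcal K_t:=C_1\Big(t\sqrt\gamma\,\mathcal B+\frac{\sqrt n}{t}B_2\Big)$$
has Gaussian measure at least $1/2$.

We now follow the standard proof of the dual Sudakov inequality [13, Section 3.3]. By symmetry, $z+\mathcal K_t$ has measure at least $e^{-\|z\|_2^2/2}/2$. Considering a maximal family of disjoint translates centered in $\rho B_2$, we find that $\rho B_2$ is covered by at most $2e^{\rho^2/2}$ translates of $2\mathcal K_t$. Take $\rho=8C_1\sqrt n/t$ and note that $\sqrt{\gamma/n}=\sqrt m/n$. It follows that $B_2$ is covered by at most $2\exp(32C_1^2n/t^2)$ translates of
$$\frac{t^2}4\frac{\sqrt m}{n}\,\mathcal B+\frac14B_2.$$
Apply this successively to $4^{-i}B_2$ with $t^2=2^i$, for $0\le i<\ell:=\lceil\frac12\log n\rceil$. Then $B_2$ is covered by at most $2^\ell\exp(64C_1^2n)$ translates of
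$$\frac{\sqrt m}{2n}\,\mathcal B+\frac1nB_2. \tag{12}$$

It remains to absorb the last term. A symmetric convex body of Gaussian measure at least $1/2$ contains $\frac12B_2$, since otherwise it lies in a centered slab of half-width $1/2$. With $t=4C_1\sqrt n$, this gives
$$\tfrac12B_2\subseteq4C_1^2\sqrt m\,\mathcal B+\tfrac14B_2.$$
Comparing support functions yields $B_2\subseteq16C_1^2\sqrt m\,\mathcal B$. We insert this into (12) and use $2^\ell\le2\sqrt n\le e^n$. $\square$

### 3.3 An almost invisible product

Consider $k$ disjoint blocks of $q\ge2$ indices. Let $\mathcal U$ be the set of vectors that vanish outside these blocks and have exactly one nonzero entry, equal to $\pm1/k$, in each block. We equip $\mathcal U$ with the uniform probability. The next statement is the usual volumetric argument for sparse vectors [6, 9], arranged so that it preserves convex constraints.

**Proposition 6.** Let $0<\eta\le1/2$, let $W\subseteq\mathbb R^N$ be a subspace of codimension at most $n$, and let $\mathcal U'\subseteq\mathcal U$ have probability larger than $(1+2/\eta)^n(2q)^{-k/4}$. Then there exist $u\in\mathcal U'-\mathcal U'$ and $\tilde u\in W\cap2\operatorname{conv}(\mathcal U'-\mathcal U')$ such that
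$$\|u\|_1>1/2\qquad\text{and}\qquad\|u-\tilde u\|_1\le4\eta.$$

*Proof.* Let $\mathcal C:=\operatorname{conv}(\mathcal U'-\mathcal U')$, and let $\pi$ be the quotient map onto $\mathbb R^N/W$. The set $\pi(\mathcal U')$ lies in a translate of $\pi(\mathcal C)$, which is symmetric, convex, and of dimension at most $n$. It is thus covered by at most $(1+2/\eta)^n$ translates of $\eta\pi(\mathcal C)$. One of them contains the image of a subset of $\mathcal U'$ of probability larger than $(2q)^{-k/4}$.

Two elements of $\mathcal U$ at $\ell_1$-distance at most $1/2$ agree on at least $3k/4$ blocks. Hence a ball of radius $1/2$ centered in $\mathcal U$ has probability at most $2^k(2q)^{-3k/4}\le(2q)^{-k/4}$. The subset therefore contains two elements whose difference $u$ satisfies $\|u\|_1>1/2$. Moreover, $\pi(u)=2\eta\pi(w)$ for some $w\in\mathcal C$. Since $\|w\|_1\le2$, the vector $\tilde u:=u-2\eta w$ has the required properties. $\square$

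**Proposition 7.** Let $0<\delta\le1/2$, and suppose that $T$ has rank
$$m\le c\,\frac{\delta\,s^2\log(2N/s)}{\log(1/\delta)}. \tag{13}$$
Then there is a nonzero $Z\in\Sigma_{1,s}-\Sigma_{1,s}$, with at most $\max\{s,2\}$ active variables, such that $\|Z\|_T\le\delta\|Z\|$.

*Proof.* We may assume that $m\ge1$. If $s\le3$ and $c$ is small, then (13) gives $N>(1+2/\delta)^m$. The $N$ matrices $e_je_j^\top$ lie in the unit ball of $\|\cdot\|_T$, so two of them are within $\delta$ of each other in this seminorm. Their difference $Z$ has $\|Z\|=1$ and is suitable.

Suppose now that $s\ge4$. Set
$$k:=\lfloor s/4\rfloor,\qquad q:=\Big\lfloor\frac N{2k}\Big\rfloor,\qquad\eta:=\frac\delta{200},\qquad n:=c_0\frac{k\log(2q)}{\log(1/\delta)}.$$
Then $k\ge s/7$, $q\ge2$, and $q\ge N/(4k)\ge N/s$. Since $(2q)^{-k/4}=\delta^{n/(4c_0)}$, we can fix $c_0$ so that
$$\tfrac34e^{-C_2n}>(1+2/\eta)^n(2q)^{-k/4}\qquad\text{whenever }n\ge1. \tag{14}$$
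Assumption (13) implies
$$m\le c_1\delta kn, \tag{15}$$
where $c_1:=49c/c_0\le1$ can be made as small as we wish.

We build $\mathcal U$ on the first $kq$ indices and a second copy $\mathcal V$ on the next $kq$ indices. We shall take $Z=u\odot v$, where $u$ and $v$ are $2k$-sparse with disjoint supports. Such a matrix has at most $s$ active variables and norm $\|u\|_1\|v\|_1$. It also equals $aa^\top-bb^\top$ with $a=(u+v)/2$ and $b=(u-v)/2$, so it lies in $\Sigma_{1,s}-\Sigma_{1,s}$.

Two cases are settled with $v=e_N$. If $m<k$, then some nonzero $u$ supported on $[1:k]$ satisfies $T(u\odot v)=0$. We may thus assume that $m\ge k$, and then $n\ge1$ by (15). If $m\le n$, we apply Proposition 6 to $\mathcal U$ and to the subspace $\{u:T(u\odot v)=0\}$. This gives $\|u\odot v\|_T\le4\eta\le\delta\|u\odot v\|$.

In the remaining case, $1\le n<m$. Let $\mathcal A$, $\mathcal B$, and $W$ be given by Proposition 3.

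*Choice of $v$.* Random elements of $\mathcal U$ and $\mathcal V$ are centered, with covariance matrices at most $I/(k^2q)\preceq4I/(kN)$. Consider the seminorm
$$\nu(v):=\big(\mathbb E_{u\in\mathcal U}\|\mathcal A(u\odot v)\|_2^2\big)^{1/2}.$$
By (9),
$$\mathbb E_{v\in\mathcal V}\,\nu(v)^2=\sum_i\mathbb E(u^\top A_iv)^2\le\rho^2,\qquad\text{where }\rho:=\frac{4\sqrt m}{kN}.$$
The set $\mathcal V':=\{v\in\mathcal V:\nu(v)\le2\rho\}$ thus has probability at least $3/4$. By (14), Proposition 6 applies. It yields $v\in\mathcal V-\mathcal V$ and $\tilde v\in W$ such that
$$\|v\|_1>1/2,\qquad\|v-\tilde v\|_1\le4\eta,\qquad\nu(\tilde v)\le8\rho.$$

*Choice of $u$.* With probability at least $3/4$, an element $u\in\mathcal U$ satisfies $\|\mathcal A(u\odot\tilde v)\|_2\le16\rho$. By Proposition 5, there is a set $\mathcal U'$ of probability at least $\frac34e^{-C_2n}$ which the linear map $u\mapsto\mathcal A(u\odot\tilde v)$ sends into a single translate of $16C_2\rho\frac{\sqrt m}n\mathcal B$. By (14), Proposition 6 applies again. It yields $u\in\mathcal U-\mathcal U$ and $\tilde u\in W$ such that
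$$\|u\|_1>1/2,\qquad\|u-\tilde u\|_1\le4\eta,\qquad\mathcal A(\tilde u\odot\tilde v)\in64C_2\rho\frac{\sqrt m}n\,\mathcal B=\frac{256\,C_2\,m}{knN}\,\mathcal B.$$

*Conclusion.* Both $\tilde u$ and $\tilde v$ lie in $W$. By (ii) and the invertibility of $R$, the matrix $\tilde u\odot\tilde v$ has the same measurements as a symmetric matrix of spectral norm at most $256C_2m/(knN)$. If $c$ is small enough, (5) and (15) give
$$\|\tilde u\odot\tilde v\|_T\le\frac{256\,C_2\,m}{kn}\le\frac\delta8.$$
Since $\|v\|_1\le2$ and $\|\tilde u\|_1\le4$, we also have
$$\|u\odot v-\tilde u\odot\tilde v\|\le\|u-\tilde u\|_1\|v\|_1+\|\tilde u\|_1\|v-\tilde v\|_1\le24\eta\le\frac\delta8.$$
Hence $\|u\odot v\|_T\le\delta/4\le\delta\|u\odot v\|$. $\square$

*Proof of Theorem 2.* Set $\delta:=1/(11K)$. If (8) fails for a small enough constant, then (13) holds.

Both models contain $\Sigma_{1,s}$, so stability for either of them implies stability for $\Sigma_{1,s}$. In the nonadaptive setting, Proposition 7 then contradicts Proposition 1(b).

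In the adaptive setting, let $T$ collect the measurements made on the input $A=0$. By (3), the output on this input is $0$. Proposition 7 provides a nonzero $Z\in\Sigma_s$ and a matrix $E$ with $TE=TZ$ and $\|E\|\le\delta\|Z\|$. On the input $Z-E$, every answer is zero, so the output is again $0$. Now (3) gives $\|Z-E\|\le K\|E\|$. Thus $\|Z\|\le(K+1)\delta\|Z\|$, a contradiction. $\square$

## 4 Stability Requirement — Sufficient Number of Samples

**Theorem 8.** (a) For every $K>3$, there is a set of at most $C_Ks^2\log(2N/s)$ evaluation points in $\{0,1\}^N$ that permits $K$-stable recovery for $\Sigma_s$ and for each $\Sigma_{r,s}$. The constant $C_K$ depends only on $K$.

(b) From at most $Cs^2\log(2N/s)$ such evaluations, the iteration (19)–(20) produces matrices $X_i\in\Sigma_{2s}$ satisfying
$$\|A-X_i\|\le C\operatorname{dist}(A,\Sigma_s)+2^{-i}\|A\|\qquad\text{for all }A\in\mathbb S^N.$$
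Each iteration solves two semidefinite programs of size polynomial in $N$.

(c) For $4\le K\le s$, one has $m_{\rm nonada}(\Sigma_{1,s},K)\le Cs^2\log(2N/s)/K$.

Theorem 2 and part (a) together give (4). Part (c) shows that, for $r=1$ and $4\le K\le s$, the bound (8) is sharp up to the factor $\log(2K)$. Each part has its own subsection.

### 4.1 Sampling scheme

Given $0<\varepsilon<1$, consider maps $h_1,\dots,h_d:[1:N]\to[1:B]$ with the expansion property
$$\sum_{t=1}^d|h_t(S)|\ge(1-\varepsilon)\,d\,|S|\qquad\text{whenever }|S|\le6s. \tag{16}$$
A standard argument, recalled in the appendix, shows that such maps exist with $B\le Cs/\varepsilon$ and $d\le C\log(2N/s)/\varepsilon$. The evaluation points are the indicator vectors of the sets
$$h_t^{-1}(\{b,b'\}),\qquad t\in[1:d],\quad1\le b\le b'\le B. \tag{17}$$
There are at most $dB^2\le C\varepsilon^{-3}s^2\log(2N/s)$ of them. Let $V_t$ be the space of vectors that are constant on the fibers of $h_t$. A quadratic form on $\mathbb R^B$ is determined by its values at the vectors $e_b$ and $e_b+e_{b'}$, $b<b'$. The samples therefore determine $x^\top Ax$ for every $x\in V_1\cup\dots\cup V_d$.

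The next statement says that a sparse point can be moved into these spaces by changing few coordinates, in a weighted sense. Its proof adapts the collision counts of [3].

**Proposition 9.** Let $x\in[-1,1]^N$ be $3s$-sparse and let $w_1,\dots,w_N\ge0$. Under (16), there are points $x^{(t)}\in V_t\cap[-1,1]^N$ such that
$$\frac1d\sum_{t=1}^d\ \sum_{j:\,x^{(t)}_j\ne x_j}w_j\le3\varepsilon\sum_{j=1}^Nw_j.$$

*Proof.* Order the indices by nonincreasing weight, and write $w(J):=\sum_{j\in J}w_j$. Let $S$ be the support of $x$. Split its complement into consecutive sets $S_1,S_2,\dots$ of size $3s$, the last one possibly smaller, and put $S':=S\cup S_1$. On a fiber of $h_t$ that meets $S'$, let $x^{(t)}$ equal $x_j$, where $j$ is the first element of $S'$ in this fiber. On the other fibers, let $x^{(t)}$ vanish.

If $j\in S'$ and $x_j^{(t)}\ne x_j$, then $j$ shares its fiber with an earlier element of $S'$. By (16), the first $i$ elements of $S'$ account for at most $\varepsilon di$ such pairs $(t,j)$. Summation by parts bounds the total weight of these pairs by $\varepsilon d\,w(S')$.

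If $j\in S_l$ with $l\ge2$ and $x^{(t)}_j\ne x_j$, then $h_t(j)\in h_t(S)$. By (16) applied to $S\cup S_l$, there are at most $6\varepsilon ds$ such pairs. Each has weight at most $w(S_{l-1})/(3s)$. Summing over $l$ contributes at most $2\varepsilon d\sum_jw_j$. $\square$

Given $A\in\mathbb S^N$, take as weights the diagonal entries of a matrix $D$ achieving $\|A\|_{\rm sd}$. By (6) and (7), every $3s$-sparse point $x$ of the cube has a companion $x'$ in the cube and in some $V_t$ such that
$$|x^\top Ax-x'^\top Ax'|\le\theta\|A\|,\qquad\theta:=16\sqrt{3\varepsilon}. \tag{18}$$

Let $T$ be the sampling map of (17), and let $Z\in\Sigma_{2s}$. The norm $\|Z\|$ is attained at a $2s$-sparse point $x$. Let $x'$ be its companion for $Z$. Any $E$ with $TE=TZ$ satisfies
$$\|E\|\ge|x'^\top Ex'|=|x'^\top Zx'|\ge(1-\theta)\|Z\|.$$
For $\theta<1$, Proposition 1(a) thus gives the stability constant $1+2/(1-\theta)$. This tends to 3 as $\varepsilon\to0$, which proves part (a).

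Only (16) has been used, so explicit expanders give explicit evaluation points. For instance, those of [10] yield $s^{2+\alpha}\operatorname{polylog}(N)$ points for any fixed $\alpha>0$ and $K>3$.

### 4.2 Recovery algorithm

As in the iterative methods of [8], we alternate between fitting the data and projecting approximately onto the model. For $M\in\mathbb R^{N\times N}$, write $\widehat M:=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}$, and note that $\|\widehat M\|=2\|M\|_{\infty\to1}$. Given the samples $y=TA$, start from $X_0=0$ and solve in turn
$$\underset{Y\in\mathbb S^N}{\text{minimize}}\ \ \|Y-X_i\|_{\rm sd}\qquad\text{subject to }TY=y, \tag{19}$$
$$\underset{z\in[0,1]^N}{\text{minimize}}\ \ \|\widehat M\|_{\rm sd}\qquad\text{subject to }M=\operatorname{diag}(1-z)Y,\quad\sum_jz_j\le s. \tag{20}$$
Then set $X_{i+1}:=Y_J$, where $J:=\{j:z_j>1/2\}$. Since $|J|\le2s$, we have $X_{i+1}\in\Sigma_{2s}$. Part (b) follows by induction from the next statement.

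**Proposition 10.** If (16) holds with a small enough absolute constant $\varepsilon$, then
$$\|A-X_{i+1}\|\le\tfrac12\|A-X_i\|+C\operatorname{dist}(A,\Sigma_s).$$

*Proof.* Let $P\in\Sigma_s$ be a best approximant to $A$, and put
$$\sigma:=\|A-P\|,\qquad E:=A-X_i,\qquad\widetilde E:=Y-X_i,\qquad\rho:=\|E\|.$$
Since $A$ is feasible for (19), we have $\|\widetilde E\|_{\rm sd}\le\|E\|_{\rm sd}\le4\rho$. The matrix $H:=\widetilde E-E=Y-A$ thus satisfies $\|H\|\le5\rho$, and its quadratic form vanishes on every $V_t$.

Let $S$ collect the active variables of $P$ and $X_i$, so that $|S|\le3s$. Applying (18) to $H$ gives $\|H_S\|\le5\theta\rho$. Moreover, $E-E_S=(A-P)-(A-P)_S$ has norm at most $2\sigma$. Consequently,
$$\|E-\widetilde E_S\|\le\beta:=2\sigma+5\theta\rho.$$
Let $D$ achieve $\|\widetilde E\|_{\rm sd}$. Then $\operatorname{tr}D\le4\rho$ and
$$\operatorname{tr}D_S\ge\|\widetilde E_S\|_{\rm sd}\ge\|E\|_{\rm sd}-4\beta\ge\operatorname{tr}D-4\beta.$$
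Hence $\operatorname{tr}D_{S^c}\le4\beta$, and (7) yields $\|\widetilde E-\widetilde E_S\|\le16\sqrt{\rho\beta}$. We obtain
$$\|A-Y\|\le\beta+16\sqrt{\rho\beta}. \tag{21}$$

The indicator vector of the active variables of $P$ is feasible for (20). For this choice, $\|M\|_{\infty\to1}\le\|Y-P\|_{\infty\to1}\le2\|Y-P\|$. By (6), the minimizer $z$ satisfies
$$\|\operatorname{diag}(1-z)Y\|_{\infty\to1}\le8\|Y-P\|.$$
For $x$ in the cube, we have $x^\top(Y-Y_J)x=x_{J^c}^\top Y(x+x_J)$. Since $1-z_j\ge1/2$ on $J^c$ and $\|x+x_J\|_\infty\le2$, it follows that $\|Y-Y_J\|\le32\|Y-P\|$. Together with (21), this gives
$$\|A-X_{i+1}\|\le33\big(\beta+16\sqrt{\rho\beta}\big)+32\sigma\le\frac\rho4+C\beta.$$
The claim follows once $\theta$ is small enough. $\square$

### 4.3 Large stability constants

We finally prove part (c). Two standard facts are needed, both justified in the appendix. First, for arbitrary vectors $u$ and $v$,
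$$\|u\odot v\|\ge\|u\|_1\|v\|_1/16. \tag{22}$$
Second, for every integer $\kappa\ge1$, there is a family of at most $C\kappa$ vectors $\xi^{(l)}\in[-1,1]^\kappa$ such that every $w\in\mathbb R^\kappa$ satisfies
$$|\langle w,\xi^{(l)}\rangle|\ge c_2\|w\|_2\qquad\text{for at least four fifths of the indices }l. \tag{23}$$

**Proposition 11.** For every integer $\kappa\in[1:s]$, at most $Cs^2\log(2N/s)/\kappa$ nonadaptive point evaluations permit $C_3\kappa$-stable recovery for $\Sigma_{1,s}$.

*Proof.* Take maps satisfying (16) with $\varepsilon=1/25$, and enlarge $B$ to the next multiple of $\kappa$. Let $\Phi_t:\mathbb R^N\to\mathbb R^B$ sum the entries of a vector over each fiber of $h_t$. For a $2s$-sparse $u$, apply Proposition 9 with $x=\operatorname{sgn}(u)$ and $w_j=|u_j|$. Since $\|\Phi_tu\|_1\ge\langle u,x^{(t)}\rangle$, the nonnegative quantities $\|u\|_1-\|\Phi_tu\|_1$ have average at most $6\varepsilon\|u\|_1$. Hence $\|\Phi_tu\|_1\ge\|u\|_1/2$ for more than half of the indices $t$.

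Split a vector $w\in\mathbb R^B$ into blocks $w_a$ of length $\kappa$, and set $\Psi_lw:=(\langle w_a,\xi^{(l)}\rangle)_a\in\mathbb R^{B/\kappa}$. By Markov's inequality, for at least three fifths of the indices $l$, the blocks violating the inequality in (23) carry at most half of $\sum_a\|w_a\|_2$. For these $l$, we have $\|\Psi_lw\|_1\ge c_2\|w\|_1/(2\sqrt\kappa)$.

For each product $Q=\Psi_l\Phi_t$, the transpose $Q^\top$ maps $[-1,1]^{B/\kappa}$ into $[-1,1]^N$. We sample at the points $Q^\top e_b$ and $Q^\top(e_b+e_{b'})$, $b<b'$, which determines $QAQ^\top$. In total, this uses at most $Cd\kappa(B/\kappa)^2\le C's^2\log(2N/s)/\kappa$ points.

Any $Z\in\Sigma_{1,s}-\Sigma_{1,s}$ equals $u\odot v$ for some $2s$-sparse $u$ and $v$. Choose an index $t$ that suits both $u$ and $v$, and then an index $l$ that suits both $\Phi_tu$ and $\Phi_tv$. If $TE=TZ$, then (22) gives
$$\|E\|\ge\|QEQ^\top\|=\|Qu\odot Qv\|\ge\frac{c_2^2}{256\,\kappa}\|u\|_1\|v\|_1\ge\frac{c_2^2}{256\,\kappa}\|Z\|.$$
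Proposition 1(a) concludes the proof. $\square$

For $K\ge C_3$, part (c) follows by taking $\kappa=\lfloor K/C_3\rfloor$. For $4\le K<C_3$, it follows from part (a) with $K=4$.

**Appendix.** We justify here the three standard facts used in Section 4.

*Existence of maps satisfying (16).* Put
$$k:=\min\{6s,N\},\qquad B:=\lceil4ek/\varepsilon\rceil,\qquad d:=\lceil\log(4eN/k)/\varepsilon\rceil,$$
and choose all values $h_t(j)$ independently and uniformly. Fix a set $S$ of size $i\le k$, and reveal the $di$ values on $S$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $i/B$. A failure of (16) requires at least $a:=\lceil\varepsilon di\rceil$ repetitions, which has probability at most
$$\binom{di}{a}\Big(\frac iB\Big)^a\le\Big(\frac{ei}{\varepsilon B}\Big)^a\le\Big(\frac i{4k}\Big)^{\varepsilon di}.$$
Since $\varepsilon d\ge1$, the total probability of failure is at most
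$$\sum_{i=1}^k\Big[\frac{eN}i\Big(\frac i{4k}\Big)^{\varepsilon d}\Big]^i\le\sum_{i\ge1}\Big[\frac{eN}k\,4^{-\varepsilon d}\Big]^i\le\sum_{i\ge1}4^{-i}<1.\qquad\square$$

*Proof of (22).* Assume that $\|u\|_1=\|v\|_1=1$, and let $x(\tau):=(1-\tau)\operatorname{sgn}(u)+\tau\operatorname{sgn}(v)$ for $\tau\in[0,1]$. The affine function $\langle u,x(\tau)\rangle$ equals 1 at $\tau=0$, so its modulus is below $1/4$ on a set of measure at most $2/5$. The same bound holds for $\langle v,x(\tau)\rangle$, which equals 1 at $\tau=1$. Both moduli are therefore at least $1/4$ for some $\tau$. $\square$

*Proof of (23).* Let $\xi$ be uniform on $[-1,1]^\kappa$. For a unit vector $w$, the variable $\langle w,\xi\rangle$ is log-concave with variance $1/3$, so its density is bounded by an absolute constant. For small $c_2$, the slab $\{|\langle w,\cdot\rangle|<c_2\}$ thus has probability at most $1/10$.

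Slabs in $\mathbb R^\kappa$ have VC dimension $O(\kappa)$. By [17, Section 8.3], for $\ell$ independent copies of $\xi$, the largest difference between the empirical frequency and the probability of a slab has expectation at most $C\sqrt{\kappa/\ell}$. This is below $1/10$ when $\ell$ is a large enough multiple of $\kappa$, so some realization satisfies (23). $\square$
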